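# The Price of Polynomial Time in Most Correlated Arms Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare strategies for finding the most correlated arms with the best strategy tailored to the unknown correlation matrix. For a target set of fixed size, one strategy matches this benchmark on every instance and at every confidence level, up to logarithmic factors and a start-up cost. At constant confidence this cost is quadratic in the number $K$ of arms, and it cannot be avoided. In polynomial time we come within a factor $\min(K,1/\lambda)$ of the benchmark, where $\lambda$ is the smallest eigenvalue of the matrix. Under the randomized exponential time hypothesis, this factor cannot be improved by any power of $K$, even for finding the most correlated pair.

## 1 Introduction

Let $X^1,X^2,\ldots$ be independent copies of a centered Gaussian vector in $\mathbb R^K$ whose unknown covariance $\Sigma$ has unit diagonal. At time $t$ an agent uses its past observations to pick a nonempty set of arms $A_t\subset[K]$. It sees $X^t_{A_t}$ and is charged $|A_t|$ *samples*. Given $2\le h<K$, it must find the $h$ arms with the largest sum of pairwise correlations. Writing $E_B=\mathbf 1_B\mathbf 1_B^\top$, this is the set
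$$S^*=\operatorname*{argmax}_{|B|=h}\ \langle E_B,\Sigma\rangle .$$
An *instance* is a positive definite correlation matrix for which $S^*$ is unique. We denote its smallest eigenvalue by $\lambda$, and we set $\Delta_B=\langle E_{S^*}-E_B,\Sigma\rangle$ and $\Delta=\min(1,\min_{B\ne S^*}\Delta_B)$.

Liu and Bubeck (2014) introduced this problem. Their algorithms use about $\mathrm{H_C}+K$ samples, where $\mathrm{H_C}$ is a sum of one gap term per arm, and this can be far less than uniform sampling needs. They asked for better algorithms and for a lower bound valid for all adaptive strategies. We determine how much adaptivity can gain on each instance, and how much of that gain a polynomial-time algorithm can be guaranteed to collect.

**Benchmark:** Let $\delta\le1/10$. A strategy is *$\delta$-correct* if it returns $S^*$ with probability at least $1-\delta$ on every instance. We let $\mathrm{OPT}_\delta(\Sigma)$ be the least $n$ such that some $\delta$-correct strategy, when run on $\Sigma$, stops within $n$ samples with probability at least $1-\delta$. That strategy may be designed with $\Sigma$ in mind.

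**Competitive Exponent:** For $a>0$, let $\mathcal C_a$ be the class of instances with $\lambda\ge K^{-a}$. A strategy has *exponent $\rho\ge0$ on $\mathcal C_a$* if there is a constant $c$ such that, on each $\Sigma\in\mathcal C_a$ and with probability at least $9/10$, it returns $S^*$ after at most
$$c\,\big(K^\rho\,\mathrm{OPT}_{1/10}(\Sigma)+K^c\big)\log^c(K/\Delta)$$
samples. It does so *in polynomial time* if, on the same event, it makes at most $c(K/\Delta)^c$ steps. Strategies may be randomized, and they read samples to whatever finite precision they choose.

**Clique Assumption:** There is no constant $c$ such that, for every $k$, a bounded-error randomized algorithm detects $k$-cliques in $N$-vertex graphs in time $O_k(N^c)$. This follows from the randomized exponential time hypothesis (Chen et al., 2006).

The notation $\tilde O$ hides powers of $\log(K/\Delta)$ and factors that depend only on $h$.

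**Theorem 1.** *Fix $h\ge2$.*

*(i) There is a $\delta$-correct strategy that, on every instance and with probability at least $1-\delta$, uses*
$$\tilde O\big(\mathrm{OPT}_\delta(\Sigma)+K\log(1/\delta)+K^2\big)$$
*samples. No strategy satisfies this with $K^{2-\varepsilon}$ in place of $K^2$.*

*(ii) There is a $\delta$-correct strategy that, on every instance and with probability at least $1-\delta$, uses*
$$\tilde O\Big(\min(K,1/\lambda)\big(\mathrm{OPT}_\delta(\Sigma)+K\log(1/\delta)\big)+K^2\Big)$$
*samples and time polynomial in $K$, $1/\Delta$ and $\log\frac1{\lambda\delta}$. In particular, it has exponent $\min(a,1)$ on $\mathcal C_a$ in polynomial time.*

*(iii) Under the Clique Assumption, no strategy has an exponent smaller than $\min(a,1)$ on $\mathcal C_a$ in polynomial time. This holds even if all correlations are promised to be at least $1/10$.*

For $h=2$, finding $S^*$ from $\Sigma$ only takes a scan of the matrix. The hard part is deciding what to sample. Since the variances are known, arms that are clearly suboptimal can serve as control variates, and choosing a few good ones is a sparse regression problem. Uniform sampling with a suitable estimator has exponent $1$. So for $a\ge1$ no efficient adaptive strategy has a better exponent than uniform sampling, although exponent $0$ is statistically possible.

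Section 2 introduces a complexity measure $\mathrm H$, an estimator that attains it, and a matching lower bound. Section 3 presents the algorithm NE-C, which gives both upper bounds. Section 4 builds the hard instances and shows that the term $K^2$ is needed. Section 5 proves (iii).

**Remark:** Liu and Bubeck assume nonnegative correlations. Our algorithms do not need this, and the instances in (iii) satisfy it. Suppose the benchmark only has to be correct on nonnegative matrices. Then the upper bounds still hold on instances whose entries exceed a fixed positive constant, as explained after Theorem 4.

### Related Work

The change-of-measure method for pure exploration is described by Kaufmann et al. (2016). Elimination in phases driven by an optimal design appears in Chen et al. (2017) and Fiez et al. (2019), and NE-C follows that outline. Under the present cost model, Castro et al. (2014) study the detection of a correlated subset, and Saad et al. (2023) study the search for the largest mean. These works give no instance-wise guarantee for the most correlated arms.

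Our estimator combines known tools. Known variances are exploited by Li et al. (2006) and by the difference-based estimator of Liu and Bubeck. The telescoping sum comes from multilevel Monte Carlo (Giles, 2008), and the matrix $J(n)$ below is the one used for means by Schaden and Ullmann (2020). The rounding step follows the analysis of Nyström approximation (Alaoui and Mahoney, 2015).

In sparse PCA (Berthet and Rigollet, 2013) the computational barrier comes from exponentially many candidate answers, whereas we have only $\binom Kh$. Brukhim et al. (2025) construct a class of bandit problems that needs few queries but is computationally hard. The hardness of approximating sparse solutions goes back to Arora et al. (1997); see also Foster et al. (2015) and, for the role of conditioning, Lin et al. (2026). Hair and Sahai (2026) prove that the minimum distance of a code of length $n$ is NP-hard to approximate within $n^{1-\varepsilon}$ over every field, so a gap of that size is not new for exact dependencies. To get the right dependence on $\lambda$ we need a version with sparse columns that is robust in $\ell_1$. We derive it from the expanders of Kalev and Ta-Shma (2022), using the fact that lossless expanders nearly preserve the $\ell_1$ norm of sparse vectors (Berinde et al., 2008).

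## 2 Correlation Estimators

### 2.1 Designs

Let $J_A$ be the inverse of the submatrix $\Sigma_A$, padded with zeros to size $K\times K$. Then $\Pi_A=\Sigma^{1/2}J_A\Sigma^{1/2}$ is the orthogonal projection onto the span of the columns of $\Sigma^{1/2}$ indexed by $A$. We set $J_\emptyset=\Pi_\emptyset=0$.

A *design* is a family $n=(n_A)_{A\neq\emptyset}$ of nonnegative reals with $n_{[K]}\ge1$. Its *cost* is $|n|=\sum_A|A|\,n_A$. Put $J(n)=\sum_An_AJ_A$ and, for a symmetric matrix $M$,
$$v(M,n)=\min_{D\text{ diagonal}}\operatorname{tr}\big[\Sigma\,(M-D)\,J(n)^{-1}(M-D)\big].$$
The diagonal is free because $\langle D,\Sigma\rangle=\operatorname{tr}D$ is known. With
$$\Omega=\sum_An_A\Pi_A,\qquad R=\Sigma^{1/2}(M-D)\Sigma^{1/2},$$
the trace above equals $\operatorname{tr}(R\,\Omega^{-1}R)$. Hence $\sqrt{v(\cdot,n)}$ is a seminorm. Also $v(M,tn)=v(M,n)/t$ for $t\ge1$.

We write $\bar v$ for the same quantity computed from a positive definite matrix $\bar\Sigma$, which need not have unit diagonal. If $\bar\Sigma\preceq2\Sigma$, then $\bar J(n)\succeq J(n)/2$, and so $\bar v\le4v$.

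A *dictionary* $\mathcal F$ is a family of subsets of $[K]$ that contains $[K]$. Define
$$\mathrm H_{\mathcal F}=\inf\big\{|n| :\ n\text{ is supported on }\mathcal F,\ \ v(E_{S^*}-E_B,n)\le\Delta_B^2\ \text{ for all }B\ne S^*\big\}.$$
We write $\mathrm H$ when $\mathcal F$ contains all subsets. Since $\|\Sigma^{1/2}E_B\Sigma^{1/2}\|_F\le h^2$, we have
$$v(E_{S^*}-E_B,n)\le 4h^4/n_{[K]},\qquad\text{and hence}\qquad \mathrm H_{\mathcal F}\le4h^4K/\Delta^2.\tag{1}$$

### 2.2 Nested Correlation Estimator

A design cannot always be sampled as written. For instance, singletons say nothing about correlations. We first turn it into a chain of sets.

**Lemma 2.** *Let $n$ be a design and $p=\lceil\log_2|n|\rceil$. For any positive definite $\Sigma$ there are sets $[K]=S_0\supset S_1\supset\dots\supset S_p=\emptyset$ such that, for all $j$,*
$$2^j|S_j|\le96\,|n|\log K\qquad\text{and}\qquad I-\Pi_{S_j}\preceq2^{j+1}\Omega^{-1}.$$
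*They can be found in expected time polynomial in the sizes of $\Sigma$ and $n$.*

**Proof.** The case $j=0$ is clear, and $j=p$ follows from $\Omega\preceq|n|I$. Let $0<j<p$. Select each $A$ independently with probability $\pi_A=\min(1,24\,n_A2^{-j}\log K)$. Let $U_j$ be the union of the selected sets, and let $\hat\Omega$ be the sum of $(n_A/\pi_A)\Pi_A$ over them.

After conjugation by $(\Omega+2^jI)^{-1/2}$, the matrix $\hat\Omega+2^jI$ has mean $I$. Its random summands then have norm at most $1/(24\log K)$, and its deterministic part can be split into pieces of that size. By Lemma 10, with probability at least $1-K^{-2}\ge8/9$ we have $\hat\Omega+2^jI\succeq\Omega/2$. Since $\hat\Omega$ vanishes on the kernel of $\Pi_{U_j}$, this gives
$$I-\Pi_{U_j}\preceq2^j(\hat\Omega+2^jI)^{-1}\preceq2^{j+1}\Omega^{-1}.$$
By Markov's inequality, $|U_j|\le48\,|n|2^{-j}\log K$ with probability at least $1/2$. Both properties can be checked, so we redraw until both hold. Finally, take $S_j=\bigcup_{j\le i<p}U_i$. ∎

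**Lemma 3.** *Suppose $\Sigma\preceq2\bar\Sigma$, and let $n$ be a design. From $\bar\Sigma$ and $n$ one can build a schedule of $O(|n|\log^2|n|\,\log K\,\log(1/\delta))$ samples with the following property. For each symmetric $M$, these samples give an estimate of $\langle M,\Sigma\rangle$ whose error exceeds $\sqrt{\bar v(M,n)}$ with probability at most $\delta$.*

**Proof.** In this proof $J_A$, $\Pi_A$, $\Omega$ and $R$ are computed from $\bar\Sigma$, and $D$ attains $\bar v=\bar v(M,n)$. Take the chain of Lemma 2 and put
$$Q_j=J_{S_j}\bar\Sigma(M-D)\bar\Sigma J_{S_j},\qquad M_j=Q_j-Q_{j+1}.$$
The matrix $M_j$ is supported on $S_j\times S_j$, and $\sum_{j<p}M_j=M-D$. Sample each nonempty $S_j$ afresh $2^j$ times, and let $\hat\Sigma_j$ be the empirical second moment matrix of these samples. The *nested estimator*
$$\operatorname{tr}D+\sum_{j<p}\langle M_j,\hat\Sigma_j\rangle$$
is unbiased for $\langle M,\Sigma\rangle$.

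To bound its variance, let $R_j=\bar\Sigma^{1/2}Q_j\bar\Sigma^{1/2}=\Pi_{S_j}R\,\Pi_{S_j}$. The sets are nested, so $R_j-R_{j+1}=\Pi_{S_j}(R-R_{j+1})\Pi_{S_j}$. Therefore
$$\|R_j-R_{j+1}\|_F^2\le\|R-R_{j+1}\|_F^2\le2\|(I-\Pi_{S_{j+1}})R\|_F^2\le2^{j+3}\bar v.$$
Moreover,
$$\operatorname{Var}(X^\top M_jX)=2\|\Sigma^{1/2}M_j\Sigma^{1/2}\|_F^2\le8\|R_j-R_{j+1}\|_F^2 .$$
So the estimator has variance at most $64p\bar v$, and it uses at most $96p|n|\log K$ samples. An average of $512p$ copies errs by more than $\sqrt{\bar v}$ with probability at most $1/8$. The median of $O(\log(1/\delta))$ such averages has the required accuracy. ∎

### 2.3 Optimality of the Nested Correlation Estimator

**Theorem 4.** *For every $h$, every instance and every $\delta\le1/10$,*
$$\mathrm{OPT}_\delta(\Sigma)\ge(\mathrm H/4-K)\log(1/\delta).$$

**Proof.** Put $\ell=\log(1/\delta)$. Take a strategy attaining $\mathrm{OPT}_\delta(\Sigma)$, and interrupt it before it exceeds that many samples. Let $m_A$ be the expected number of times it then picks $A$ under $\Sigma$. The design
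$$n_A=4m_A/\ell+4\cdot\mathbf 1\{A=[K]\}$$
has cost at most $4\,\mathrm{OPT}_\delta(\Sigma)/\ell+4K$. It suffices to show that this design is feasible.

Suppose that $v=v(M,n)>\Delta_B^2$ for some $M=E_{S^*}-E_B$. Let $R$ correspond to the minimizing $D$, and define
$$\Gamma=\frac{\Omega^{-1}R+R\,\Omega^{-1}}{2\sqrt v},\qquad\Sigma'=\Sigma^{1/2}(I-\Gamma)\Sigma^{1/2}.$$
The first-order condition for $D$ says that $\Sigma^{1/2}\Gamma\Sigma^{1/2}$ has zero diagonal. Thus $\Sigma'$ has unit diagonal, and
$$\langle M,\Sigma'\rangle=\Delta_B-\langle R,\Gamma\rangle=\Delta_B-\sqrt v<0.$$
Furthermore,
$$\sum_An_A\|\Pi_A\Gamma\Pi_A\|_F^2\le\frac1v\sum_An_A\|\Pi_A\Omega^{-1}R\|_F^2=\frac{\operatorname{tr}(R\,\Omega^{-1}R)}v=1.\tag{2}$$
The term $A=[K]$ gives $\|\Gamma\|_F\le1/2$. So $\Sigma'$ is a positive definite correlation matrix under which $B$ beats $S^*$.

The matrices $I-\Sigma_A^{-1/2}\Sigma'_A\Sigma_A^{-1/2}$ and $\Pi_A\Gamma\Pi_A$ have the same nonzero eigenvalues. By the chain rule, Lemma 9(a) and (2), the KL divergence between the interrupted runs under $\Sigma$ and under $\Sigma'$ is at most $\ell/4$. After an arbitrarily small perturbation, $\Sigma'$ has a unique optimum different from $S^*$, and the divergence is at most $\ell/3$.

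The interrupted strategy returns $S^*$ with probability at least $1-2\delta$ under $\Sigma$ and at most $\delta$ under $\Sigma'$. By data processing, the divergence is at least $0.8\,\ell-\log2>\ell/3$. This is a contradiction. ∎

If all entries of $\Sigma$ are at least $\sigma_0>0$, add $4/\sigma_0^2$ to $n_{[K]}$ in place of $4$. Then $\|\Gamma\|_F\le\sigma_0/2$, so $\Sigma'$ has positive entries. This justifies the Remark in the introduction.

## 3 Fixed-Confidence Setting: Nested Elimination for Correlation

The algorithm NE-C (Nested Elimination for Correlation) is given in Figure 1. It discards candidate sets rather than arms, and it keeps sampling any arm that helps to compare the remaining candidates.

> **Input:** confidence level $\delta$, dictionary $\mathcal F$.
>
> (1) Sample $[K]$ a total of $\lceil C_0(K+\log(1/\delta))\rceil$ times. Let $\bar\Sigma$ be the empirical second moment matrix, and let $\mathcal B_1$ contain all sets of $h$ arms.
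>
> (2) For $r=1,2,\ldots$, while $|\mathcal B_r|>1$, put $\varepsilon_r=h^22^{-r}$ and do:
>
> (2.1) Find a design $n$ on $\mathcal F$, of cost at most twice the minimum, such that $\bar v(E_B-E_{B'},n)\le\varepsilon_r^2$ for all $B,B'\in\mathcal B_r$.
>
> (2.2) Run the schedule of Lemma 3 at level $\delta/(4r^2K^{2h})$. For $B,B'\in\mathcal B_r$, let $\hat d(B,B')$ be the estimate of $\langle E_B-E_{B'},\Sigma\rangle$.
>
> (2.3) Obtain $\mathcal B_{r+1}$ by deleting each $B'$ such that $\hat d(B,B')>\varepsilon_r$ for some $B\in\mathcal B_r$.
>
> **Output:** the remaining set, or any set if none remains.

**Figure 1:** The NE-C algorithm. Here $C_0$ is a universal constant.

**Theorem 5.** *For every $h$, every dictionary and every instance, with probability at least $1-\delta$, NE-C returns $S^*$ and uses at most*
$$C\Big[K\big(K+\log\tfrac1\delta\big)+\mathrm H_{\mathcal F}\,\big(\log\tfrac1\delta+h\log\tfrac K\Delta\big)\log^4\tfrac K\Delta\Big]$$
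*samples, where $C$ is universal. For $\mathcal F_0=\{[K],\{1\},\dots,\{K\}\}$ one has*
$$\mathrm H_{\mathcal F_0}\le\min(K,1/\lambda)\,\mathrm H,$$
*and on the same event the running time is polynomial in $K^h$, $1/\Delta$ and $\log\frac1{\lambda\delta}$.*

**Proof.** If $C_0$ is large enough, then $\Sigma/2\preceq\bar\Sigma\preceq2\Sigma$ with probability at least $1-\delta/2$ (Vershynin, 2018, Theorem 4.6.1). Given this, Lemma 3 shows that every estimate of every round $r$ is accurate to within $\varepsilon_r$, except with probability $\sum_r\delta/(4r^2)<0.42\,\delta$. We work on the event that all of this holds.

**Step One: correctness and cost.** The set $S^*$ is never deleted, and round $r$ deletes every $B$ with $\Delta_B>2\varepsilon_r$. Hence NE-C returns $S^*$ after $O(\log(K/\Delta))$ rounds, and $\Delta_B\le4\varepsilon_r$ for all $B\in\mathcal B_r$.

Let $n$ be feasible for $\mathrm H_{\mathcal F}$. For $B,B'\in\mathcal B_r$, the seminorm property gives
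$$\bar v(E_B-E_{B'},n)\le4(\Delta_B+\Delta_{B'})^2\le256\,\varepsilon_r^2 .$$
So $256n$ is feasible in (2.1), and the design found there costs at most $512\,\mathrm H_{\mathcal F}$. Lemma 3 and (1) now give the sample bound.

**Step Two: the dictionary $\mathcal F_0$.** For every $A$,
$$J_A\preceq J_{[K]}\qquad\text{and}\qquad J_A\preceq\frac1\lambda\sum_{i\in A}J_{\{i\}},$$
where the second inequality holds because $\Sigma_A\succeq\lambda I$. Given any design, we can therefore move the weight $n_A$ of each $A\ne[K]$ to $[K]$. Alternatively, we can replace it by a weight $n_A/\lambda$ on each singleton of $A$. Neither change increases $v$. They multiply the cost by at most $K$ and $1/\lambda$ respectively.

**Step Three: running time.** Evaluating $\bar v(M,n)$ is a least squares problem. The function is convex in $n$, since the defining trace is jointly convex in $(D,n)$. With $\mathcal F_0$, step (2.1) is thus a convex program with $K+1$ variables and at most $K^{2h}$ constraints. As in (1), it can be restricted to a polynomially bounded domain. A slightly infeasible point is repaired by scaling $n$ up, so the ellipsoid method finds a suitable design in polynomial time.

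The redraws in Lemma 2 take polynomial time except with probability $0.08\,\delta$. The rest is linear algebra, for which polynomially many digits suffice. ∎

Theorems 4 and 5 give the upper bounds in Theorem 1(i) and (ii). The dictionary $\{[K]\}$ corresponds to uniform sampling, and Step Two shows that it has exponent $1$.

## 4 Hard Instances

From now on, implied constants may depend on $h$.

### 4.1 Known Variances as Control Variates

Let $0<\varphi\le1/10$. Let $W_0,W_1,\dots,W_m$ be jointly Gaussian standard variables, called *sources*, such that
$$\mathbb E\,W_eW_f\le1-3\varphi^2\qquad(1\le e<f\le m).\tag{3}$$
Let $Y$ and $Z$ be standard Gaussians, independent of each other and of the sources. We define $K=2m+h+1$ variables of unit variance:

- *core:* $V_i=W_0$ for $1\le i\le h-1$;
- *candidates:* $V_\pm=\sqrt{1-2\varphi^2}\,W_0+\varphi Y\pm\varphi Z$;
- *helpers:* $V_{e\pm}=\frac{\sqrt3}2W_e\pm\frac12Z$ for $1\le e\le m$.

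The arms are $X_i=\sqrt{1-\eta^2}\,V_i+\eta\,\xi_i$, where the $\xi_i$ are independent standard Gaussians. Put $\bar\xi=(h-1)^{-1/2}\sum_{i\le h-1}\xi_i$. We give $\bar\xi$ and $Z$ correlation $\tau$. The pair $(\bar\xi,Z)$, the sources, $Y$, and the part of $\xi$ orthogonal to $\bar\xi$ are mutually independent.

Let $\Sigma_\tau$ be the covariance of the arms, and let $B_\pm$ consist of the core and the candidate $\pm$.

**Lemma 6.** *Suppose $0<\eta,\tau\le1/2$ and $\eta\tau\le\varphi^2/(10h^2)$.*

*(a) $\Sigma_{\pm\tau}$ is an instance with optimal set $B_\pm$ and $\lambda\ge\eta^2/2$. The gap of $B_\mp$ is $\Theta(\varphi\eta\tau)$, and all other gaps are at least $\varphi^2/2$.*

*(b) Suppose $W_0=\sum_{e\in F}\beta_eW_e$ with $F\subset[m]$ and $\|\beta\|_2\le2$. Then under $\Sigma_\tau$ the form*
$$G(X)=2\Big(\sum_{i\le h-1}X_i\Big)(X_+-X_-)-\frac{4(h-1)\varphi}{\sqrt3}\sum_{e\in F}\beta_e\big(X_{e+}^2-X_{e-}^2\big)$$
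*has variance $O(\eta^2)$, and $\mathrm H=O\big(|F|(\varphi\tau)^{-2}+K\varphi^{-4}\big)$.*

**Proof.** (a) The core does not involve $Z$, so the diagonal equals one for every $\tau$. Also $\Sigma_{\pm\tau}\succeq(1-\tau)\Sigma_0\succeq\eta^2I/2$.

Among the variables $V_i$, two core variables have correlation $1$, and a core variable and a candidate have correlation $\sqrt{1-2\varphi^2}$. By (3), all other correlations are at most $1-2\varphi^2\le\sqrt{1-2\varphi^2}-\varphi^2/2$. A set other than $B_\pm$ contains a helper or both candidates. Its value of $\langle E_B,\cdot\rangle$ is therefore at least $\varphi^2$ below the common value for $B_\pm$.

The noise multiplies these differences by $1-\eta^2\ge3/4$. The parameter $\pm\tau$ moves each value by at most $h^2\eta\tau\le\varphi^2/10$, and
$$\langle E_{B_+}-E_{B_-},\Sigma_{\pm\tau}\rangle=\pm4\sqrt{(h-1)(1-\eta^2)}\;\varphi\eta\tau .$$

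(b) We have $V_+-V_-=2\varphi Z$ and $V_{e+}^2-V_{e-}^2=\sqrt3\,W_eZ$. Hence $G(V)=0$, and only terms containing noise remain in $G(X)$. Those from the first product have $L^2$ norm $O(\eta)$. Those from the helpers $e\pm$ have norm $O(\eta|\beta_e|)$ and are orthogonal for different $e$. This proves the variance bound.

Let $A$ consist of the core, the candidates and the helpers indexed by $F$. The matrix of $G$ is $E_{B_+}-E_{B_-}-D$ for a diagonal $D$, and it is supported on $A\times A$. The corresponding $R$ satisfies $R=\Pi_AR$ and $\|R\|_F^2=\operatorname{Var}(G)/2$. For a design on $\{A,[K]\}$ we get $v(E_{B_+}-E_{B_-},n)=O(\eta^2/n_A)$. Thus $n_A=O((\varphi\tau)^{-2})$ handles $B_-$. By (1), $n_{[K]}=O(\varphi^{-4})$ handles all other sets. ∎

For example, take $h=2$, $m=1$, $W_1=W_0$, $\varphi=1/10$ and $\tau=1/2$. On these five positively correlated arms, $\mathrm H$ stays bounded as $\eta\to0$, while the quantity $\mathrm{H_C}$ of Liu and Bubeck grows like $\eta^{-2}$.

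### 4.2 Lower Bound on the Start-Up Cost

A tailored strategy knows the coefficients $\beta$. A strategy that must be fast for every $\beta$ has to learn them. This proves the last sentence of Theorem 1(i).

**Theorem 7.** *For infinitely many $K$ and every $\frac1{10}$-correct strategy, there is an instance with $\lambda,\Delta\ge K^{-O(1)}$ and $\mathrm{OPT}_{1/10}=O(K\log K)$ on which the strategy uses at least $K^2/20$ samples with probability at least $3/4$.*

**Proof.** Let $m$ be large and even, and take $\varphi=1/10$, $\tau=1/2$ and $\eta=m^{-6}$. Let $W=(W_1,\dots,W_m)$ have independent coordinates, and let $W_0=\langle\beta,W\rangle$ for a unit vector $\beta$. Write $\Sigma_{\beta,\pm\tau}$ for the resulting instances.

**Step One: a strategy tailored to $\Sigma_{\beta,\tau}$.** Put $G_{B_-}=G$, and put $G_B=X^\top(E_{B_+}-E_B)X$ for the other sets $B\ne B_+$. Under any correlation matrix $\Sigma'$, the mean of $G_B$ is $\langle E_{B_+}-E_B,\Sigma'\rangle$.

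Draw $b$ batches of $b'\log K$ full vectors. Return $B_+$ if every batch average of every $G_B$ is positive. Otherwise run NE-C with $\delta=1/20$.

If $B_+$ is not optimal, Lemma 9(b) shows that the first stage returns it with probability at most $(323/324)^b$. This is below $1/20$ for a suitable constant $b$, so the strategy is $\frac1{10}$-correct. Under $\Sigma_{\beta,\tau}$, Lemma 6 shows that the standard deviation of each $G_B$ is at most a constant times its mean. By Bernstein's inequality for Gaussian quadratic forms and a union bound, the first stage succeeds with probability $9/10$ when $b'$ is a large constant. Hence $\mathrm{OPT}_{1/10}=O(K\log K)$.

**Step Two: an arbitrary strategy.** Interrupt the strategy before it exceeds $m^2/4$ samples. At a given step, let $F$ be the set of indices $e$ of the helpers it requests. If $|F|>m/2$, call the step *wide* and enlarge $F$ to $[m]$. There are at most $m/2$ wide steps.

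At each step we reveal $Z$, $W_F$, the part of $\xi$ orthogonal to $\bar\xi$, and the pair
$$\Psi=\big(W_0+\eta'\bar\xi,\ \ \sqrt{1-2\varphi^2}\,W_0+\varphi Y\big),\qquad\eta'=\frac{\eta}{\sqrt{(h-1)(1-\eta^2)}} .$$
These determine the requested arms.

Draw the values of $(W,Z)$ for the wide steps in advance. They form an $\frac m2\times m$ matrix $\mathbf W$ and a vector $\mathbf Z$. Let $u$ be the shortest solution of $\mathbf Wu=2\eta'\tau\mathbf Z$. With probability $1-o(1)$, we have $\|\mathbf Z\|^2\le m$ and the smallest singular value of $\mathbf W$ is $\Omega(\sqrt m)$. In that case $\|u\|=O(\eta)$.

Let $\beta$ be uniform on the sphere. Its projection $x$ on the row space of $\mathbf W$ has density proportional to $(1-\|x\|^2)^{m/4-1}$, and the direction of $\beta-x$ is uniform and independent of $x$. We have $\|x\|^2\le2/3$ with probability $1-o(1)$, and the log-density is $O(m)$-Lipschitz on $\{\|x\|^2\le3/4\}$. So, given $(\mathbf W,\mathbf Z)$, we can couple $\beta$ with a uniform unit vector $\beta'$ such that, with probability $1-o(1)$,
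$$\mathbf W(\beta'-\beta)=2\eta'\tau\mathbf Z,\qquad\|\beta'-\beta\|=O(\eta),\qquad\min_e|\beta_e|\ge m^{-2}.$$

Fix such values, and compare the runs under $\Sigma_{\beta,\tau}$ and $\Sigma_{\beta',-\tau}$. At each step, only the conditional law of $\Psi$ given the other revealed variables differs, and this law is Gaussian.

- At a wide step, the two coordinates of $\Psi$ are conditionally independent. The first has the same law in both runs, by the choice of $\beta'$. The second has variance $\varphi^2$, and its means differ by $O(\eta|Z|)$. All wide steps together contribute $O(\eta^2m)$ to the KL divergence.
- At any other step, $W_0$ has conditional variance at least $m^{-4}$ under $\beta$, so the covariance of $\Psi$ has smallest eigenvalue $\Omega(m^{-4})$. The two covariances differ by $O(\eta)$, and the means differ by $O(\eta)$ in $L^2$. By Lemma 9(a), the step contributes $O(\eta^2m^8)$.

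The total is $O(\eta^2m^{10})=o(1)$. After averaging over $\beta$, the runs with $\tau$ and with $-\tau$ are therefore $o(1)$ apart in total variation. Their correct answers differ, so under $\tau$ the strategy stops before the interruption with average probability at most $2/10+o(1)$. Some $\beta$ then gives the claim, because $m^2/4\ge K^2/20$ for large $m$. ∎

## 5 Polynomial-Time Setting: Lower Bound

We now choose sources for which a sparse $\beta$ exists exactly when a given graph has a clique. Fix integers $k\ge3$ and $\kappa\ge1$. Constant factors in this section may depend on both, but exponents of $N$ do not depend on $k$.

### 5.1 A Robust Gap for Sparse Solutions

**Lemma 8.** *From a graph on $N$ vertices, with $N$ large, one can compute in time $N^{O(\kappa)}$ numbers $w=O(N)$ and $L=\Omega(N^\kappa)$, distinct vectors $f_1,\dots,f_m$, and a vector $b$ with the following properties. All these vectors have entries in $\{0,\pm1\}$ and at most $w$ nonzero entries, and $N^\kappa\le m=O(N^{\kappa+3})$.*

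*(a) If the graph has a $k$-clique, then $b$ is the sum of exactly $w$ of the $f_e$.*

*(b) Otherwise, $\|b-\sum_e\mu_ef_e\|_1>1/10$ for every real $\mu$ with at most $L$ nonzero entries.*

**Proof.** Let $q$ be the least prime with $q^k\ge N$. Identify the vertices with distinct polynomials in $\mathbb F_q[T]$ of degree less than $k$. Put
$$s=\kappa k,\qquad\gamma=\frac1{10k^2},\qquad r=\Big\lfloor\frac{\gamma q}{2s(s+k)}\Big\rfloor,\qquad L=\frac{r^s}2 .$$

A *pattern* is a word $y\in(\mathbb F_q\cup\{*\})^k$ with at most two stars. Let $w$ be the number of patterns. A *label* of a pattern with stars at the positions $I$ is a tuple $(z,(x_i)_{i\in I})$. Here $z$ is a polynomial of degree less than $s$, and the $x_i$ are vertices, which must be adjacent if $|I|=2$.

*Filling* the star at position $i$ with $t\in\mathbb F_q$ produces a new pattern. It acts on labels by deleting $x_i$ and replacing $z$ by
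$$(z+T^sx_i)\bmod(T-t)^s\;=\;z+\big(T^sx_i\bmod(T-t)^s\big).$$
The right side shows that fillings at two different positions commute.

Introduce a real unknown $\mu_y(u)$ for each pattern $y$ and each label $u$ of $y$. Impose $\sum_u\mu_y(u)=1$ for each $y$. For each filling $y\to y'$ and each label $u'$ of $y'$, impose
$$\sum_{u\mapsto u'}\mu_y(u)-\mu_{y'}(u')=0.\tag{4}$$
Let the $f_e$ be the columns of this system, keeping one copy of any repeated column, and let $b$ be its right side.

A column has at most $2q+k+1\le w$ nonzero entries. There are at most $wq^sN^2$ columns, and the $q^s$ columns of a pattern without stars are distinct. This gives the stated sizes.

If $x_1,\dots,x_k$ is a clique, give each pattern unit mass on the label that shows the starred $x_i$ and has
$$z=\sum_{i:\,y_i\ne*}\big(T^sx_i\bmod(T-y_i)^s\big).$$
This solves the system and proves (a).

For (b), suppose $\mu$ has at most $L$ nonzero entries and the absolute residuals of all equations sum to at most $1/10$. We find a clique.

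**Step One: random fillings cause few collisions.** Let $y$ be uniform in $\mathbb F_q^k$. For $|I|\in\{1,2\}$, let $y^I$ be $y$ with stars at the positions $I$. A label of $y^I$ *lies over* the label $z$ of $y$ if filling its stars with $(y_i)_{i\in I}$ sends it to $z$.

We claim that the support of $\mu_{y^I}$ can be split into *good* and *bad* labels with two properties:

- at most one good label lies over each $z$;
- given $y^I$, each label is bad with probability at most $2\gamma$.

For $I=\{i\}$, this is Lemma 11 applied to the polynomials $z+T^sx_i$. For $I=\{i,j\}$, first apply Lemma 11 to the filling at $i$, separately for each value of $x_j$. The image of the labels that are good at this stage does not depend on $y_j$. Apply Lemma 11 again to this image for the filling at $j$.

Put $\Lambda=\mathbb E\|\mu_y\|_1\ge9/10$ and $\Lambda_I=\mathbb E\|\mu_{y^I}\|_1$. Good labels do not cancel one another, so (4) gives $\Lambda\ge(1-4\gamma)\Lambda_I-1/10$. Hence $\Lambda_I\le2\Lambda$, and the expected absolute mass of the bad labels of $y^I$ is at most $4\gamma\Lambda$.

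**Step Two: decoding.** For a label $z$ of $y$, let $\mathrm{err}(z)$ be the sum of:

- the absolute masses of all bad labels over $z$, for all $I$;
- the absolute residuals of (4) for the fillings $y^{\{i\}}\to y$ at $z$;
- the absolute residuals of (4) for the fillings $y^{\{i,j\}}\to y^{\{i\}}$ at labels over $z$.

There are at most $k^2$ sets $I$, and for a fixed $y$ each equation is counted at most once. Therefore
$$\mathbb E\sum_z\mathrm{err}(z)\le4k^2\gamma\Lambda+\tfrac1{10}<\Lambda .$$
Fix $y$ and $z$ with $|\mu_y(z)|>\mathrm{err}(z)$.

For each $i$, some good label $u_i$ of $y^{\{i\}}$ lies over $z$, since otherwise (4) would give $|\mu_y(z)|\le\mathrm{err}(z)$. Similarly, for $j\ne i$, some good label of $y^{\{i,j\}}$ is sent to $u_i$. Otherwise, applying (4) at $z$ and then at $u_i$ would again give $|\mu_y(z)|\le\mathrm{err}(z)$.

Only one good label of $y^{\{i,j\}}$ lies over $z$, so the same label is sent to both $u_i$ and $u_j$. The vertices shown by $u_i$ and $u_j$ are therefore adjacent. This holds for all $i\ne j$, so the graph has a $k$-clique. ∎

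### 5.2 Proof of Theorem 1(iii)

Suppose a strategy has exponent $\rho<a'=\min(a,1)$ on $\mathcal C_a$ in polynomial time, with an integer constant $c\ge1$. After decreasing $a$ slightly, we may assume it is rational. Choose $\kappa\ge8/(a'-\rho)$, and apply Lemma 8 to a given graph and an arbitrary fixed $k$.

Let $U$ be a standard Gaussian and $g$ an independent standard Gaussian vector. Take as sources
$$W_e=\frac{\sqrt{3w}\,U+\langle f_e,g\rangle}{\nu_e}\quad(1\le e\le m),\qquad W_0=\frac{\sqrt{3w}\,U+\langle b/w,g\rangle}{\nu_0},$$
where the normalizing constants satisfy $\nu_e^2\in[3w,4w]$. Set
$$\varphi^2=\frac1{100w},\qquad\eta^2=2K^{-a},\qquad\tau=K^{-c-1}.$$

For distinct $e,e'\ge1$, the Gram determinant of $(\sqrt{3w},f_e)$ and $(\sqrt{3w},f_{e'})$ is at least $3w\|f_e-f_{e'}\|^2\ge3w$. Thus $1-(\mathbb EW_eW_{e'})^2\ge3/(16w)$, which implies (3). For large $N$, Lemma 6 then shows that $\Sigma_{\pm\tau}\in\mathcal C_a$ and $\Delta\ge K^{-O(1)}$. Any two sources have correlation at least $1/2$. Hence any two of the $V_i$ have correlation at least $1/8$, and any two arms at least $1/10$.

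Simulate the strategy on $\Sigma_\tau$. Accept the graph if the strategy stops within $c(K/\Delta)^c$ steps and within
$$n_0=K^{a'}N^{-5}\tau^{-2}$$
samples. The requested digits of the samples can be generated in polynomial time, with negligible error in total variation. The whole test takes time polynomial in $N$, with an exponent independent of $k$. It remains to show that it detects cliques.

**Step One: the graph has a $k$-clique.** By Lemma 8(a), $W_0=\sum_{e\in F}\beta_eW_e$ with $|F|=w$ and $\beta_e=\nu_e/(w\nu_0)\le2/w$. Lemma 6(b) and Theorem 5 give $\mathrm{OPT}_{1/10}(\Sigma_\tau)=\tilde O(N^2\tau^{-2})$. So with probability at least $9/10$, the strategy stops in time after $\tilde O(K^\rho N^2\tau^{-2})$ samples. Since $K^{a'-\rho}\ge N^8$, this is less than $n_0$, and we accept.

**Step Two: the graph has no $k$-clique.** We bound the information in one observation of a set $A$.

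Let $\zeta=(U,g,Y,Z,\xi)$, and let $\mathbf u$ and $\mathbf z$ be the unit vectors with $\langle\mathbf u,\zeta\rangle=\bar\xi$ and $\langle\mathbf z,\zeta\rangle=Z$. The covariance of $\zeta$ is $I\pm\tau(\mathbf u\mathbf z^\top+\mathbf z\mathbf u^\top)$. Observing $X_A$ is equivalent to observing $P\zeta$, where $P$ projects onto the span of the coefficient vectors of the arms in $A$. By Lemma 9(a), the KL divergence between the two laws of $X_A$ satisfies
$$\mathrm{KL}_A=O\big(\tau^2\|P\mathbf u\|^2\big).$$

If $A$ contains no core arm, then $P\mathbf u=0$. Otherwise,
$$\|P\mathbf u\|^2\le\frac{2\eta^2}{\inf_\alpha\operatorname{Var}\big(\sum_{i\in A}\alpha_iV_i\big)},$$
where the infimum is over coefficients whose sum over the core is $1$. Suppose $|A|\le L$. There are two cases.

- If $|\alpha_++\alpha_-|\ge1/2$, the variable $Y$ alone contributes $\varphi^2/4$ to the variance.
- Otherwise $W_0$ has coefficient at least $1/2$. The variance is then at least $\|b-\sum_e\mu_ef_e\|_2^2/(4w^2\nu_0^2)$ for some $\mu$ with fewer than $|A|$ nonzero entries. This residual has at most $w|A|$ nonzero entries, and by Lemma 8(b) its $\ell_1$ norm exceeds $1/10$. So its squared $\ell_2$ norm is at least $1/(100w|A|)$.

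In both cases the variance is $\Omega(N^{-4}/|A|)$, which gives $\|P\mathbf u\|^2=O(K^{-a}N^4|A|)$. If instead $|A|>L$, then $\|P\mathbf u\|^2\le1\le|A|/L=O(N^3|A|/K)$. For every $A$ we conclude that
$$\mathrm{KL}_A=O\big(\tau^2N^4K^{-a'}|A|\big).$$

By the chain rule, the runs under $\Sigma_\tau$ and $\Sigma_{-\tau}$, interrupted before they exceed $n_0$ samples, have divergence $O(1/N)$. By Pinsker's inequality they are $o(1)$ apart in total variation. The two instances have different optimal sets, so we accept with probability at most $2/10+o(1)$.

The test therefore detects $k$-cliques for every $k$, in polynomial time with an exponent independent of $k$. This contradicts the Clique Assumption. ∎

## 6 Discussion

For fixed $h$, the sample complexity of an instance is $\mathrm H\log(1/\delta)$, up to logarithmic factors and the start-up cost. When each arm carries a constant amount of independent noise, $\lambda$ is bounded below, and NE-C attains this complexity in polynomial time however large the top eigenvalue is. As $\lambda$ decreases, the best polynomial-time guarantee degrades like $1/\lambda$ until it meets that of uniform sampling.

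Three questions remain. First, when $h$ grows and $\delta$ is constant, Theorems 4 and 5 differ by a factor $h$, which comes from the union bound over candidate sets. Second, our computational lower bound rests on the Clique Assumption. A version of Lemma 8 starting from an NP-hard problem would weaken this to $\mathrm{NP}\not\subset\mathrm{BPP}$. Third, if correlations are known to be nonnegative and some are close to zero, a tailored strategy has one-sided information that $\mathrm H$ does not account for.

## References

- A. Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NIPS*, 2015.
- S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.
- R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.
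- Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.
- N. Brukhim, A. Pacchiano, M. Dudík and R. Schapire. On the hardness of bandit learning. arXiv:2506.14746, 2025.
- R. Castro, G. Lugosi and P.-A. Savalle. Detection of correlations with adaptive sensing. *IEEE Trans. Inf. Theory*, 2014.
- J. Chen, X. Huang, I. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *JCSS*, 2006.
- L. Chen, A. Gupta, J. Li, M. Qiao and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.
- T. Fiez, L. Jain, K. Jamieson and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.
- D. Foster, H. Karloff and J. Thaler. Variable selection is hard. *COLT*, 2015.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
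- I. Hair and A. Sahai. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869, 2026.
- I. Kalev and A. Ta-Shma. Unbalanced expanders from multiplicity codes. *RANDOM*, 2022.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- P. Li, T. Hastie and K. Church. Improving random projections using marginal information. *COLT*, 2006.
- H. Lin, V. Mirrokni and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- C.-Y. Liu and S. Bubeck. Most correlated arms identification. *COLT*, 2014.
- E. M. Saad, G. Blanchard and N. Verzelen. Covariance adaptive best arm identification. arXiv:2306.02630, 2023.
- D. Schaden and E. Ullmann. On multilevel best linear unbiased estimators. *SIAM/ASA J. Uncertainty Quantification*, 2020.
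- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Technical Lemmas

**Lemma 9.** *(a) Let $S,S'$ be positive definite, and suppose $\Gamma=I-S^{-1/2}S'S^{-1/2}$ has operator norm at most $1/2$. Then*
$$\mathrm{KL}\big(\mathcal N(\theta,S),\mathcal N(\theta',S')\big)\le\|\Gamma\|_F^2+\|S^{-1/2}(\theta-\theta')\|^2 .$$
*(b) A polynomial of degree two in a Gaussian vector is at most its mean with probability at least $1/324$.*

**Proof.** (a) Each eigenvalue $x$ of $\Gamma$ contributes $\frac12\big(\frac x{1-x}+\log(1-x)\big)\le x^2$ to the divergence. The bound on the contribution of the means follows from $S'\succeq S/2$.

(b) Let $Y$ be the centered polynomial, which we may assume is nonzero. Hypercontractivity gives $\|Y\|_4\le3\|Y\|_2$, so $\mathbb E|Y|\ge\|Y\|_2/9$ by Hölder's inequality. Then
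$$\|Y\|_2/18\le\mathbb E\max(-Y,0)\le\|Y\|_2\,\mathbb P(Y<0)^{1/2}.\qquad∎$$

**Lemma 10 (Matrix Chernoff Bound).** *Let $Y_1,Y_2,\ldots$ be finitely many independent $K\times K$ matrices with $0\preceq Y_i\preceq\theta I$ and $\sum_i\mathbb EY_i=I$. Then $\sum_iY_i\succeq I/2$ with probability at least $1-Ke^{-1/(8\theta)}$.*

**Proof.** This follows from Theorem 1.1 of Tropp (2012). ∎

**Lemma 11.** *Let $q$ be prime, $1\le s\le d\le q$ and $1\le r\le q$. Let $F\subset\mathbb F_q[T]$ be a set of at most $r^s/2$ polynomials of degree less than $d$. For each $f\in F$ one can declare at most $2srd$ points of $\mathbb F_q$ bad, so that the following holds. For every $t\in\mathbb F_q$, the map $f\mapsto f\bmod(T-t)^s$ is injective on the $f\in F$ for which $t$ is not bad.*

**Proof.** The argument is that of Kalev and Ta-Shma (2022). We include it to obtain this pointwise form.

Put $D=srd$. The polynomials $Q(T,Z_0,\dots,Z_{s-1})$ of degree at most $D$ in $T$ and less than $r$ in each $Z_j$ form a space of dimension $(D+1)r^s>(2D+1)|F|$. For $f\in F$, the polynomial
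$$Q[f]=Q(T,f,f',\dots,f^{(s-1)})$$
has degree at most $2D$. Hence some nonzero $Q_0$ satisfies $Q_0[f]=0$ for all $f\in F$.

As long as $Q_i$ involves some $Z_j$, let $Q_{i+1}$ be its partial derivative in the variable of largest index that it involves. Each $Q_i$ is nonzero because $r\le q$, and the last one depends only on $T$. For $f\in F$, let $i(f)$ be the least $i$ with $Q_{i+1}[f]\ne0$. Declare the roots of $Q_{i(f)+1}[f]$ bad for $f$.

Suppose that distinct $f,g\in F$ agree modulo $(T-t)^s$ and that $t$ is bad for neither. Then $Q_l[f](t)=Q_l[g](t)$ for every $l$, and so $i(f)=i(g)=:i$. Let $Z_j$ be the variable of largest index in $Q_i$. Write
$$g-f=c\,(T-t)^e+\text{higher powers of }(T-t),$$
with $c\ne0$ and $s\le e<d$. Since $e-j\ge1$, Taylor expansion shows that the coefficient of $(T-t)^{e-j}$ in $Q_i[g]-Q_i[f]$ is
$$c\;e(e-1)\cdots(e-j+1)\;Q_{i+1}[f](t).$$
This is nonzero because $e<q$. But $Q_i[g]=Q_i[f]=0$, a contradiction. ∎
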